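\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hg}{\hat g}

\begin{document}

\title{Approximability of Preemptive Scheduling\\ with Many Calibration Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Bender et al.\ (SPAA 2013), a machine can run a job only while a paid calibration is valid. Angel, Bampis, Chau and Zissimopoulos extended the model to preemptive jobs with arbitrary processing times and to many calibration types, each with its own length and cost. They showed that minimizing the total cost is then NP-hard on one machine. We study how well this problem can be approximated, for instantaneous calibrations and arbitrary release times and deadlines. First, we give a polynomial-time approximation scheme for a single machine. Then, we prove that there is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$, although the single-machine problem can be solved in pseudopolynomial time. Finally, we give a 45-approximation algorithm for any number of identical machines when jobs may migrate. It uses neither extra machines nor extra speed. To our knowledge, constant ratios were previously known only on a single machine, and only for agreeable deadlines or for costs equal to lengths.
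\end{abstract}

\section{Introduction}

Scheduling with calibrations goes back to \citet{bender}. Their model describes a testing facility whose instruments can be trusted only for a limited time after an expensive calibration. We consider the following version. There are $n$ jobs and $m$ identical machines. Job $j$ must be processed for $p_j$ time units inside its window $[r_j,d_j)$. It may be interrupted and resumed on any machine, but it cannot run on two machines at once. There are $K$ calibration types. A calibration of type $k$ is instantaneous, costs $f_k>0$, and keeps one machine calibrated for $T_k>0$ time units. Jobs run only on calibrated machines, and we want a feasible schedule of minimum total calibration cost $\OPT$.

All data are integers written in binary. Time is divided into unit slots, slot $t$ being $[t,t+1)$. We assume that a feasible schedule exists, which can be tested by a flow computation \citep{horn}. A schedule may need exponentially many calibrations, so consecutive calibrations of one type are reported by their number.

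For unit-time jobs and one type, \citet{bender} gave an optimal algorithm on one machine and a 2-approximation on several machines. For the latter problem, \citet{chen19,chen24} obtained a polynomial-time approximation scheme (PTAS), and an exact polynomial algorithm for constant $m$. \citet{fineman} treated non-preemptive jobs of arbitrary length, again with one type, using resource augmentation.

Calibration types were introduced by \citet{angel}, who worked on a single machine. They gave polynomial algorithms for preemptive jobs with one type, and for unit-time jobs with many types, even when a calibration needs an activation period. They also proved that preemptive jobs and many types together make the problem NP-hard, and they asked what happens on several machines. Their reduction uses one job and encodes a knapsack problem, while their algorithm for unit-time jobs solves the hard problem in pseudopolynomial time. These results leave room for a fully polynomial scheme (FPTAS). For the same single-machine problem, \citet{chen20} gave a $(2+\varepsilon)$-approximation when the deadlines are agreeable, that is, ordered like the release times, and a 2-approximation when $f_k=T_k$ for all $k$. We know of no earlier constant ratio for general instances, even on one machine.

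Two neighbouring problems are relevant. In power-down scheduling, keeping a machine available for $L$ consecutive slots costs $L$ plus a constant. This problem is polynomial on one machine \citep{bcd}. On several machines it is NP-hard \citep{bidlingmaier} and has constant-factor approximations \citep{agkk,akk}. There, availability can always be extended by one slot at unit cost, which is not true of calibrations. In interval knapsack covering, one buys capacities located at single points so that every interval receives its demand. \citet{li} gave a 10-approximation for it.

\paragraph{Our contributions.}
In Section~\ref{sec:ptas}, we give a PTAS for a single machine, with no restriction on the windows or on the types. The main difficulty is that a calibration has exponentially many relevant starting times, and moving it by one slot may destroy feasibility. We show that polynomially many positions suffice in a suitable relaxation, and we choose among them by dynamic programming.

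In Section~\ref{sec:hard}, we prove that the single-machine problem remains NP-hard when every cost is below $2n$, and that it has no FPTAS unless $\mathrm P=\mathrm{NP}$. So it is harder to approximate than the knapsack problem behind the reduction of Angel et al.

In Section~\ref{sec:multi}, we give a polynomial-time 45-approximation when $m$ is part of the input, without resource augmentation.

\section{Single machine, preemption and many calibration types}\label{sec:ptas}

We start with notation that is also used for several machines. The distinct release times and deadlines $e_0<\dots<e_q$ are the \emph{events}, the intervals $[e_{i-1},e_i)$ are the \emph{cells}, and $H=e_q-e_0$. We let calibrations overlap on a machine and start before $e_0$. This is harmless: such a calibration can be delayed until the previous one expires, or until $e_0$, and no useful calibrated slot is lost. Fix a rational $\varepsilon\in(0,1/2]$.

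\begin{definition}
Let $g(L)$ be the minimum cost of a multiset of calibrations of total length at least $L$.
\end{definition}

The function $g$ is non-decreasing and subadditive, and $g(0)=0$.

\begin{prop}\label{prop:lengths}
In time polynomial in the input size, $\log L$ and $1/\varepsilon$, one can find calibrations of total length at least $L$ and of cost $\hg(L)\le(1+\varepsilon)g(L)$. In polynomial time, one can also find a set $\Lambda$ of integers such that for every $1\le L\le H$ there is $L'\in\Lambda$ with $L'\ge L$ and $\hg(L')\le(1+\varepsilon)^2g(L)$.
\end{prop}

\begin{proof}
Regard $2^i$ copies of a type as one item, for $0\le i\le\log_2L$. Computing $g(L)$ becomes a minimum knapsack problem, which has an FPTAS \citep{kpp}.

For each $b=(1+\varepsilon)^i$ with $0\le i\le\lceil\log_{1+\varepsilon}\hg(H)\rceil$, bisection finds $L_b\in\{0,\dots,H\}$ such that $\hg(L_b)\le(1+\varepsilon)b$, and either $L_b=H$ or $\hg(L_b+1)>(1+\varepsilon)b$. This does not require $\hg$ to be monotone. In the second case $g(L_b+1)>b$. So in both cases, every $L\le H$ with $g(L)\le b$ satisfies $L\le L_b$. Let $\Lambda$ consist of the numbers $L_b$, and for a given $L$ use the smallest $b\ge g(L)$.
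\end{proof}

In the rest of this section $m=1$. For an interval $I$, let $P(I)$ be the total processing time of the jobs whose windows lie in $I$. We have $P(I)\le|I|$ because the instance is feasible. If $I$ and $I'$ intersect, then $P(I)+P(I')\le P(I\cup I')+P(I\cap I')$. By Hall's theorem, a set of calibrated slots admits a schedule if and only if every interval $I$ between two events contains at least $P(I)$ of its slots.

We relax the problem by letting a cell receive more calibrated time than it can hold.

\begin{definition}
A \emph{piece} $A$ consists of consecutive events $e_a,\dots,e_b$, with $a\le b$, and two integers $x_A,y_A\ge0$, its \emph{left} and \emph{right tails}. We write $e_A^-=e_a$ and $e_A^+=e_b$. The \emph{volume} of $A$ is $L_A=e_A^+-e_A^-+x_A+y_A$.

A \emph{plan} is a sequence of pieces that partitions the events. Its cost is $\sum_Ag(L_A)$. A cell with both ends in one piece receives a volume equal to its length. A cell between consecutive pieces $A$ and $B$ receives the volume $y_A+x_B$. The plan is \emph{sufficient} if every interval $I$ between two events receives at least $P(I)$.
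\end{definition}

We write $A<B$ if $A$ precedes $B$. Let $Q(A,B)$ be the maximum of $P([e,e'))-(e_A^+-e)-(e'-e_B^-)$ over the events $e$ of $A$ and $e'$ of $B$. A plan is sufficient exactly when
\begin{equation}\label{eq:suff}
y_A+\sum_{A<C<B}L_C+x_B\ \ge\ Q(A,B)\qquad\text{for all }A<B.
\end{equation}
The next proposition shows that nothing is lost in the relaxation.

\begin{prop}\label{prop:plan}
There is a sufficient plan of cost at most $\OPT$ whose pieces have volume at most $H$. Conversely, suppose we are given a sufficient plan and, for each piece $A$, calibrations of total length at least $L_A$. Then a feasible schedule using only these calibrations can be built in polynomial time.
\end{prop}

\begin{proof}
Consider the maximal calibrated intervals $[s,s')\subseteq[e_0,e_q)$ of an optimal schedule. The values $g(s'-s)$ sum to at most $\OPT$, and the closed intervals $[s,s']$ are disjoint. If the events in $[s,s']$ are $e_a,\dots,e_b$, make them a piece with tails $e_a-s$ and $s'-e_b$. Make each remaining event a piece of volume zero. If $[s,s']$ contains no event, it lies in a cell between two pieces, and we add $s'-s$ to the right tail of the first one. Each cell now receives its number of calibrated slots. The cost is at most $\OPT$ by subadditivity.

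For the converse, define a capacity $c(t)$ for each slot. Piece $A$ contributes $1$ to every slot of $[e_A^-,e_A^+)$, $x_A$ to slot $e_A^--1$, and $y_A$ to slot $e_A^+$. So each piece contributes its volume to an interval of slots. Below, $I$ and $I'$ range over the intervals between two events. We have $c(I)\ge P(I)$, and at most $2(q+1)$ slots have capacity above $1$. We remove these excesses one at a time.

Let $c(t)=1+X$, and lower it to $1$. For $I\ni t$, let $\delta(I)=P(I)-c(I)$ after this change. Let $z^-(I)$ and $z^+(I)$ be the numbers of slots of capacity zero in $I$ before and after $t$. Then $\delta(I)\le X$. Also $\delta(I)\le z^-(I)+z^+(I)$, because $P(I)\le|I|$. If $I$ and $I'$ both contain $t$, it follows that
\[
\delta(I)+\delta(I')\le\delta(I\cup I')+\delta(I\cap I')\le X+z^+(I)+z^-(I').
\]
Let $h$ be the largest of $0$ and the numbers $\delta(I)-z^+(I)$ for $I\ni t$. Then $h\le X$, and $X-h\ge\delta(I')-z^-(I')$ for all $I'\ni t$. Give capacity $1$ to the $h$ nearest zero slots before $t$ and to the $X-h$ nearest zero slots after $t$. An interval $I\ni t$ gains
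\[
\min\{h,z^-(I)\}+\min\{X-h,z^+(I)\},
\]
and we have shown that each of the four possible values of this sum is at least $\delta(I)$. The other intervals lose nothing. Hence $c(I)\ge P(I)$ holds again.

The moved units stay in the maximal interval of the new support that contains $t$. So the support remains a union of at most $q+1$ intervals, and each step takes polynomial time. At the end all capacities are $0$ or $1$, and the length of each maximal interval of the support is the total volume of the pieces placed in it. We cover it by the calibrations of these pieces, one after another.
\end{proof}

We now restrict the tails to a set whose size is polynomial for fixed $\varepsilon$.

\begin{definition}
Let $\kappa=\lceil1/\varepsilon\rceil$ and $M=\kappa^\kappa$. Let $\Gamma$ consist of the numbers $\pm e_i$, the numbers $\pm P([e_i,e_j))$, and the numbers $\pm sL$ with $L\in\Lambda$ and $s\in\{0,\dots,q+1\}$. Let $\Psi$ be the set of non-negative integers that are sums of at most $10M$ elements of $\Gamma$, repetitions allowed.
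\end{definition}

\begin{prop}\label{prop:structure}
There is a sufficient plan of cost at most $(1+12\varepsilon)(1+\varepsilon)^2\OPT$ whose tails all belong to $\Psi$.
\end{prop}

A tail may be determined by a long chain of tight constraints \eqref{eq:suff}, each involving many pieces. In the proof we buy a small margin around every piece, after which only a bounded number of pieces matter for each tail. The first step is the shifting technique of \citet{hm} and \citet{baker}.

\begin{proof}
Take the plan of Proposition~\ref{prop:plan}, and enlarge right tails so that every positive volume lies in $\Lambda$. By Proposition~\ref{prop:lengths}, this can be done with total cost $W\le(1+\varepsilon)^2\OPT$. We write $L_A$, $x_A^*$, $y_A^*$ for the volumes and tails of this plan, and $t_A=x_A^*+y_A^*$.

\smallskip\noindent\textbf{Margins.}
The \emph{level} of a piece of positive volume is $\lfloor\log_\kappa g(L_A)\rfloor$. Choose $\sigma$ so that the pieces of level congruent to $\sigma$ modulo $\kappa$ cost at most $W/\kappa$ in total. Call these pieces, and those of volume zero, \emph{free}. The other pieces are divided into \emph{groups}: a group contains all pieces whose level lies strictly between two consecutive integers congruent to $\sigma$. Costs in the same group differ by a factor less than $\kappa^{\kappa-1}$, and costs in different groups by a factor more than $\kappa$. In each group, every $M$-th piece from left to right is a \emph{barrier}. The \emph{margin} $\mu_A\in\Lambda\cup\{0\}$ of a piece $A$ is
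\begin{itemize}
\item $L_A$, if $A$ is free;
\item the largest volume in its group, if $A$ is a barrier;
\item the largest volume in the groups of lower level (zero if there is none), otherwise.
\end{itemize}
Each of the three kinds contributes at most $W/\kappa$ to $\sum_Ag(\mu_A)$. For the first this is the choice of $\sigma$. For a barrier, $g(\mu_A)$ is at most $\kappa^{\kappa-1}/M=1/\kappa$ times the cost of the $M$ consecutive pieces of its group that end with $A$. For the third kind, $g(\mu_A)\le g(L_A)/\kappa$. Thus $\sum_Ag(\mu_A)\le3\varepsilon W$.

For $A<B$, let $\mu(A,B)$ be the largest margin of a piece $C$ with $A\le C\le B$. Such a piece is \emph{large for $(A,B)$} if $L_C>\mu(A,B)$, and \emph{small} otherwise. We use the following fact.
\begin{quote}
$(*)$ If there are large pieces for $(A,B)$, they all belong to one group, and no barrier $C$ of that group satisfies $A\le C\le B$.
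\end{quote}
Indeed, a large piece is neither free nor a barrier. If two large pieces were in different groups, the margin of the one of higher level would make the other small. A barrier would make its whole group small.

\smallskip\noindent\textbf{New tails.}
Add up the terms on the left of \eqref{eq:suff} that belong to small pieces, using the tails $x^*,y^*$. Round this sum up to a multiple of $\mu(A,B)$ and call the result $s(A,B)$; it is zero if $\mu(A,B)=0$. There are at most $q+1$ terms, each at most $\mu(A,B)$, so $s(A,B)\in\Gamma$. Consider the following constraints on unknowns $y_A$, one for each pair $A<B$:
\begin{equation}\label{eq:relaxed}
[A]\,y_A+\sum_{\substack{A<C<B\\ C\text{ large}}}L_C+[B]\,(t_B-y_B)+s(A,B)\ \ge\ Q(A,B).
\end{equation}
Here $[A]$ is $1$ if $A$ is large for $(A,B)$ and $0$ otherwise, and likewise $[B]$. The vector $y^*$ satisfies all these constraints.

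Going from right to left, let $y_A$ be the least non-negative integer that satisfies \eqref{eq:relaxed} for all pairs $(A,B)$ for which $A$ is large. By induction, $y_A\le y_A^*$. Therefore the constraints in which $A$ is small hold as well.

In the new plan, $A$ has left tail $t_A-y_A+2\mu_A$ and right tail $y_A+2\mu_A$. Its volume is $L_A+4\mu_A$, so the cost is at most $(1+12\varepsilon)W$. To check \eqref{eq:suff}, first ignore the margins. The left side of \eqref{eq:suff} is then at least the left side of \eqref{eq:relaxed} minus $2\mu(A,B)$. Indeed, rounding accounts for at most $\mu(A,B)$. If $A$ is small, we lose at most $y_A^*\le\mu(A,B)$. If $B$ is small, we lose nothing, since $t_B-y_B\ge x_B^*$. The margins add at least $2\mu(A,B)$ to the left side of \eqref{eq:suff}, so the new plan is sufficient.

\smallskip\noindent\textbf{The new tails belong to $\Psi$.}
If $y_A>0$, some constraint in which $A$ is large holds with equality:
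\[
y_A=Q(A,B)-s(A,B)-\sum_{\substack{A<C<B\\ C\text{ large}}}L_C-[B]\,t_B+[B]\,y_B.
\]
If $[B]\,y_B>0$, expand $y_B$ in the same way, and continue. We obtain pieces $A=A_0<A_1<\dots<A_l$. For $i<l$, the piece $A_i$ is large for $(A_i,A_{i+1})$, and also for $(A_{i-1},A_i)$ if $i>0$. By $(*)$, the large pieces of all these pairs belong to the group of $A$, and this group has no barrier from $A_0$ to $A_l$. So it has fewer than $M$ pieces there. Hence $l<M$, and the whole expansion contains fewer than $M$ terms $L_C$.

Each term $Q$ is a sum of five elements of $\Gamma$, each term $s$ is one element, and each $t_B=L_B-e_B^++e_B^-$ is a sum of three. So $y_A$ is a sum of at most $10(M-1)$ elements of $\Gamma$. Either new tail needs at most four more.
\end{proof}

It remains to find a good plan with tails in $\Psi$. Suppose that each piece with such tails has a non-negative integer \emph{weight}, to be fixed later. We build a graph with layers $0,\dots,q$. Layer $i$ has a node $(i,A)$ for every such piece $A$ containing $e_i$. There is an arc from $(i-1,A)$ to $(i,B)$ if $A=B$, or if $e_A^+=e_{i-1}$ and $e_B^-=e_i$. In the first case the arc has volume $e_i-e_{i-1}$ and weight zero. In the second it has volume $y_A+x_B$ and the weight of $B$. Arcs leaving $(0,A)$ carry in addition the weight of $A$. The paths from layer $0$ to layer $q$ are then the plans, with the right weights and cell volumes.

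From now on we identify each event with its index, and we sort the jobs so that $d_1\le\dots\le d_n$. Like \citet{bcd} and \citet{angel}, we use subproblems on the job sets $S(j,u,v)=\{i\le j: u\le r_i<v\}$. Our table records unused volume.

\begin{definition}
Let $\alpha$ and $\beta$ be nodes in layers $u\le v$. A path from $\alpha$ to $\beta$ is \emph{$j$-feasible} if the work of the jobs of $S(j,u,v)$ can be distributed over the cells between $u$ and $v$, respecting the windows and the volumes of the arcs. For $u\le s\le v$ and an integer $c\ge0$, let $F(j,\alpha,\beta,s,c)$ be the largest volume that such a distribution can leave unused between $s$ and $v$, over all $j$-feasible paths from $\alpha$ to $\beta$ of weight at most $c$. It is $-\infty$ if there is no such path.
\end{definition}

The table is initialized as follows. If $u=v$, the value is $0$ for $\alpha=\beta$ and $-\infty$ otherwise. If $j=0$ and $v=u+1$, the value is $-\infty$ unless $(\alpha,\beta)$ is an arc of weight at most $c$. In that case it is the volume of the arc for $s=u$, and $0$ for $s=v$.

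\begin{prop}\label{prop:dp}
Every other entry $F=F(j,\alpha,\beta,s,c)$ equals the maximum $F'$ of the values below, the maximum of no values being $-\infty$. Here $\gamma$ ranges over the nodes of layer $t$, and $c_1+c_2=c$.
\begin{description}
\item[Case 1.] If $j\ge1$ and $r_j\notin[u,v)$: the value $F(j-1,\alpha,\beta,s,c)$.
\item[Case 2.] For $u<t<v$: the value $F(j,\alpha,\gamma,\min\{s,t\},c_1)+F(j,\gamma,\beta,\max\{s,t\},c_2)$.
\item[Case 3.] If $j\ge1$ and $u\le r_j<v\le d_j$, for $u\le t\le s$: the value $\min\{Y,X+Y-p_j\}$, provided it is non-negative, where
\[
X=F(j-1,\alpha,\gamma,\min\{r_j,t\},c_1),\qquad Y=F(j-1,\gamma,\beta,\max\{r_j,s\},c_2).
\]
\end{description}
\end{prop}

\begin{proof}
\textbf{Feasibility ($F\ge F'$).} In Case 1 the job set is unchanged. In Case 2 we concatenate two paths and their distributions. In Case 3 we do the same and then insert job $j$. Both amounts $X$ and $Y$ of unused volume lie in its window, and the second lies after $s$. Job $j$ takes as much as it can of the first amount and the remainder from the second. This leaves $\min\{Y,X+Y-p_j\}$ of the second.

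\smallskip\noindent\textbf{Optimality ($F\le F'$).} Assume $F$ is finite and take a path attaining it. We may distribute the work by the Earliest Deadline First ({\sc edf}) rule, which scans the cells from left to right and serves the released unfinished jobs in index order. This rule succeeds whenever some distribution exists. It also completes as much work as possible before $s$, because it never wastes volume while a job is waiting.

Call $t$ \emph{clean for $j$} if {\sc edf} finishes $S(j,u,t)$ by $t$. Then the path splits at $t$ into two $j$-feasible paths, and the distribution splits with it. So if some $t$ with $u<t<v$ is clean for $j$, Case 2 gives $F\le F'$.

If $j=0$, then $t=v-1$ is such a layer. If $j\ge1$ and $r_j\notin[u,v)$, Case 1 applies. If $r_j\in[u,v)$ and $d_j<v$, then $t=v-1$ works again, since $u<d_j\le v-1$ and no job under consideration has a later deadline. We are left with $u\le r_j<v\le d_j$. If $s<r_j$ and a cell between $s$ and $r_j$ has unused volume, its right end is clean for $j$ and lies strictly between $u$ and $v$. So assume there is no such cell.

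Consider the {\sc edf} distribution of $S(j-1,u,v)$. Job $j$ takes the first $p_j$ units that this distribution leaves unused after $r_j$. Let $t$ be the right end of the last cell between $u$ and $s$ in which it leaves volume unused, or $t=u$ if there is none. Then $t$ is clean for $j-1$, and nothing is unused between $t$ and $s$. Let $X'$ be the unused volume between $\min\{r_j,t\}$ and $t$, and $Y'$ the unused volume between $\max\{r_j,s\}$ and $v$. The unused volume after $r_j$ is $X'+Y'$, and the unused volume after $s$ is $Y'$. Hence $F=\min\{Y',X'+Y'-p_j\}$. Splitting the path at $t$ gives a choice in Case 3 with $X\ge X'$ and $Y\ge Y'$.
\end{proof}

\begin{theorem}\label{thm:ptas}
On a single machine, with preemptive jobs and any number of types of instantaneous calibrations, minimizing the calibration cost admits a PTAS.
\end{theorem}

\begin{proof}
For each power of two $\Omega$ with $1\le\Omega\le48\,\hg(H)$, give piece $A$ the weight $\lceil(q+1)\hg(L_A)/(\varepsilon\Omega)\rceil$. Fill the table for $c\le(q+1)(\kappa+1)$, by increasing $j$ and then by increasing $v-u$. By Hall's theorem, a path from layer $0$ to layer $q$ is $n$-feasible exactly when its plan is sufficient. So we obtain a sufficient plan of minimum weight, if one exists in this range. Among the plans found, take one that minimizes $\sum_A\hg(L_A)$, and turn it into a schedule by Proposition~\ref{prop:plan}.

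For the plan of Proposition~\ref{prop:structure}, let $W'=\sum_A\hg(L_A)$. We have $1\le W'\le(1+12\varepsilon)(1+\varepsilon)^3\OPT\le24\,\hg(H)$, so one of our values satisfies $W'\le\Omega<2W'$. For this value, that plan has weight at most $(q+1)(W'/(\varepsilon\Omega)+1)$, which is within the range. The plan we find therefore satisfies
\[
\sum_A\hg(L_A)\le W'+\varepsilon\Omega\le(1+2\varepsilon)W'=(1+O(\varepsilon))\OPT.
\]
The graph has $O(q^3|\Psi|^2)$ nodes and $|\Psi|\le|\Gamma|^{10M}$. The running time is thus a polynomial in the input size, of degree $(1/\varepsilon)^{O(1/\varepsilon)}$.
\end{proof}

\section{Single machine, preemption and small calibration costs}\label{sec:hard}

A knapsack problem is easy when its costs are small, because for each total cost only the largest total size matters. Here two quantities matter: how much calibrated time we obtain, and how far the calibrations reach once we add the pauses allowed between them. The reduction sets these two against each other.

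\begin{theorem}\label{thm:hard}
On a single machine, with preemptive jobs and many types of instantaneous calibrations, minimizing the calibration cost is NP-hard even if all costs are below $2n$ and any two windows are nested or disjoint. The problem has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

We reduce from the NP-complete problem {\sc Partition} \citep{gj}. Given positive integers $a_1,\dots,a_\ell$ of sum $2S$, it asks whether some set $A$ of indices satisfies $a(A):=\sum_{i\in A}a_i=S$.

\begin{proof}
Let
\[
N=5\ell,\quad B=3N\ell,\quad G=8\ell S,\quad h=2\ell G,\quad U=2h,\quad H=BU+(2\ell-1)G+S.
\]
For $i=1,\dots,\ell$, put $\nu_{i,1}=N+2i-1$ and $\nu_{i,2}=N+2i$. Create four types, of costs $\nu_{i,1}$, $3N-\nu_{i,1}$, $\nu_{i,2}$ and $3N-\nu_{i,2}$. All $4\ell$ costs are distinct and lie strictly between $N$ and $2N$. The type of cost $f$ has length $fU$, except that the type of cost $\nu_{i,1}$ has length $\nu_{i,1}U+a_i$.

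A \emph{hole at position $z$} is the interval $[zU,zU+h)$. We create $3\ell-1$ disjoint holes, each with an \emph{allowance}:
\begin{itemize}
\item for $1\le i<\ell$, a \emph{separator} at position $3Ni$, with allowance $G$;
\item for $1\le i\le\ell$, a hole $(i,1)$ at position $3N(i-1)+\nu_{i,1}$, with allowance $G-a_i$;
\item for $1\le i\le\ell$, a hole $(i,2)$ at position $3N(i-1)+\nu_{i,2}$, with allowance $G+a_i$.
\end{itemize}
Each hole is the window of a job whose processing time is $h$ minus the allowance. Each maximal interval of $[0,H)$ outside the holes is the window of a job that fills it. A last job has window $[0,H)$ and processing time $\ell G$. There are $n=6\ell$ jobs, so all costs are below $2n$.

Call a slot of $[0,H)$ \emph{idle} if it is not calibrated. The allowances sum to $(3\ell-1)G$. So the jobs can be scheduled if and only if all idle slots lie in holes, no hole has more idle slots than its allowance, and there are at most $(2\ell-1)G$ idle slots in total. We show that $\OPT\le B$ if and only if the {\sc Partition} instance has a solution.

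Suppose $a(A)=S$. Starting at time $0$, do the following for $i=1,\dots,\ell$, with $o=1$ if $i\in A$ and $o=2$ otherwise. Use a calibration of cost $\nu_{i,o}$, pause for the allowance of hole $(i,o)$, use a calibration of cost $3N-\nu_{i,o}$, and pause for $G$ if $i<\ell$. The cost is $B$. The calibrations have total length $BU+S$ and the pauses have total length $(2\ell-1)G$, so we end at time $H$. The pause meant for the hole at position $z$ comes after calibrations of total cost $z$. It therefore starts at or after $zU$, and it ends by $zU+S+(2\ell-1)G\le zU+h$. Hence the jobs can be scheduled.

Conversely, take a schedule of cost at most $B$. It has fewer than $3\ell$ calibrations, so any of its subsets of calibrations of total cost $f$ has total length at most $fU+6\ell S$. The number of idle slots is thus at least $H-BU-6\ell S>(2\ell-2)G+2S$. Any $2\ell-2$ holes have total allowance at most $(2\ell-2)G+2S$. So the number $u$ of holes containing an idle slot is at least $2\ell-1$. Call these holes \emph{used}, let $z_1<\dots<z_u$ be their positions, and put $z_0=0$ and $z_{u+1}=B$.

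Choose one idle slot in each used hole. These slots cut the time line into segments $0,\dots,u$, and each calibration lies in one segment. Segment $i$ contains the fully calibrated interval $[z_iU+h,z_{i+1}U)$. Its cost $f$ therefore satisfies $fU+6\ell S\ge(z_{i+1}-z_i)U-h$. Since $h+6\ell S<U$, we get $f\ge z_{i+1}-z_i$. These lower bounds sum to $B$, so they all hold with equality.

In particular $z_{i+1}-z_i>N$, so the holes $(i,1)$ and $(i,2)$ are never both used. As $u\ge2\ell-1$, all separators are used, together with exactly one hole $(i,o)$ for each $i$. The two segments next to this hole cost $\nu_{i,o}$ and $3N-\nu_{i,o}$. Both numbers are below $2N$, so each segment has a single calibration, whose type is determined by its cost.

Let $A$ be the set of indices $i$ for which $(i,1)$ is used. The calibrations have total length $BU+a(A)$, so at least $(2\ell-1)G+S-a(A)$ slots are idle. The global bound $(2\ell-1)G$ gives $a(A)\ge S$. The allowances of the used holes sum to $(2\ell-1)G+2S-2a(A)$, which gives $a(A)\le S$. Hence $a(A)=S$.

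Finally, $B=15\ell^2$ and costs are integers. An FPTAS run with $\varepsilon=1/(B+1)$ would decide in polynomial time whether $\OPT\le B$.
\end{proof}

\section{Multiple machines, preemption and many calibration types}\label{sec:multi}

We now let $m$ be part of the input, and we may assume $m\le n$. Counting the calibrated time in each interval is no longer enough, because a job cannot use two machines at once. Moreover, buying more calibrations does not help in a slot where all $m$ machines are already calibrated.

\begin{definition}
A \emph{block} is an interval of slots. The \emph{profile} of a multiset of blocks gives the number $c(t)$ of its blocks that contain slot $t$. For a set $J$ of jobs, let $p(J)=\sum_{j\in J}p_j$, and let
\[
n_J(t)=\min\bigl\{m,\ |\{j\in J:t\in[r_j,d_j)\}|\bigr\},\qquad \Phi_J(c)=\sum_t\min\{c(t),n_J(t)\}.
\]
The multiset is \emph{feasible} if $\Phi_J(c)\ge p(J)$ for all $J$.
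\end{definition}

The calibrations of any schedule form a feasible multiset. The converse is essentially the flow criterion of \citet{horn}.

\begin{prop}\label{prop:flow}
Given a multiset of blocks, one can find in polynomial time either an assignment of the blocks to the $m$ machines with a schedule of all jobs inside them, or a set $J$ with $\Phi_J(c)<p(J)$ whose windows have an interval as their union.
\end{prop}

\begin{proof}
Take the blocks in order of starting time. Give each to a machine for which the latest end of its blocks so far is smallest. Suppose that some machine ends up with no block containing slot $t$. Whenever a block containing $t$ was assigned, all blocks then on that machine ended by time $t$, so the same was true of the chosen machine. The blocks containing $t$ are therefore on distinct machines. Thus $\min\{c(t),m\}$ machines are available in every slot $t$.

Consider the network with capacity $p_j$ from the source to job $j$, capacity $1$ from each job to each slot of its window, and capacity $\min\{c(t),m\}$ from slot $t$ to the sink. The cheapest cut whose source side contains exactly the jobs of $J$ has capacity $\Phi_J(c)+\sum_{j\notin J}p_j$. So a maximum flow yields a schedule or a violated set $J$. To obtain polynomial size, merge the slots between consecutive events and block endpoints, and expand the flow by the wrap-around rule of \citet{mcnaughton}. Finally, split $J$ according to the connected components of the union of its windows. Both $\Phi_J(c)$ and $p(J)$ are additive over the parts, so one part is violated.
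\end{proof}

\begin{definition}
Let $\cC$ be the set of blocks $[e_i-L,e_i)$ and $[e_i,e_i+L)$ with $0\le i\le q$ and positive $L\in\Lambda$. The \emph{price} of $C\in\cC$ is $w_C=\hg(|C|)$. For $x\in\mathbb R_{\ge0}^{\cC}$, let $w(x)=\sum_Cw_Cx_C$ and $c_x(t)=\sum_{C\ni t}x_C$. We identify integer vectors with multisets.
\end{definition}

\begin{prop}\label{prop:catalogue}
There is a feasible $z\in\{0,\dots,m\}^{\cC}$ with $w(z)\le2(1+\varepsilon)^2\OPT$.
\end{prop}

\begin{proof}
Call a block $[s,s')$ \emph{anchored} if $[s,s']$ contains an event. Among the feasible multisets of blocks inside $[e_0,e_q)$ with $\sum_Cg(|C|)\le\OPT$, consider those with the fewest blocks. In any of them, no block starts where another ends, since two such blocks could be merged. Choose one with the fewest unanchored blocks.

Suppose that $[s,s')$ is unanchored, and let $b$ be the profile of the other blocks. None of them ends at time $s$ or starts at time $s'$, so
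\begin{equation}\label{eq:slide}
b(s-1)\le b(s)\qquad\text{and}\qquad b(s')\le b(s'-1).
\end{equation}
Assume first that $b(s-1)\le b(s'-1)$, and move the block one slot to the left. The slots $s-1$ and $s'-1$ lie in the same cell, where $n_J$ is constant. If $\Phi_J$ loses a unit in slot $s'-1$, then $b(s'-1)<n_J(s'-1)$, and so it gains a unit in slot $s-1$. The multiset therefore remains feasible. If the block is still unanchored, \eqref{eq:slide} holds at its new position and gives $b(s-2)\le b(s-1)\le b(s'-1)\le b(s'-2)$. So we can continue until the block is anchored, a contradiction. If instead $b(s-1)>b(s'-1)$, then \eqref{eq:slide} gives $b(s')\le b(s)$, and the symmetric argument moves the block to the right.

Thus every block $[s,s')$ has an event $e\in[s,s']$. Replace it by $[e-L',e)$ and $[e,e+L')$, where $L'\in\Lambda$ is given by Proposition~\ref{prop:lengths} for $L=s'-s$. The profile does not decrease. Copies of a block beyond the $m$-th can be discarded.
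\end{proof}

The natural linear relaxation is weak, since it can buy a tiny fraction of a very long block. We strengthen it with inequalities in the style of the knapsack-cover inequalities of \citet{carr}. As in their work and that of \citet{li}, the rounding procedure itself will find the violated ones.

Let $a$ be a non-negative integer function on the slots, and call a slot \emph{low} if $a(t)=0$. Let $J$ be a set of jobs whose windows have an interval $I$ as their union, and suppose that $D=p(J)-\Phi_J(a)$ is positive. Let $U=\{t:0<a(t)<n_J(t)\}$, and let $\ell(C)$ be the number of low slots in $C\cap I$. Writing $a(U)$ and $c_x(U)$ for sums over $U$, we associate with $(a,J)$ the linear inequality
\begin{equation}\label{eq:cut}
\frac{c_x(U)}{D+a(U)}+\frac1D\sum_{C\in\cC}\min\{D,\ell(C)\}\,x_C\ \ge\ 1.
\end{equation}

\begin{prop}\label{prop:valid}
Every feasible integer vector $x$ satisfies \eqref{eq:cut}.
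\end{prop}

\begin{proof}
Let $V=\sum_C\ell(C)x_C$. A slot with $a(t)\ge n_J(t)$ contributes no more to $\Phi_J(c_x)$ than to $\Phi_J(a)$. Every other slot is in $U$ or is a low slot of $I$. Hence
\[
p(J)\le\Phi_J(c_x)\le\Phi_J(a)-a(U)+c_x(U)+V,
\]
that is, $c_x(U)+V\ge D+a(U)$. If some block with $x_C\ge1$ has $\ell(C)\ge D$, the second term of \eqref{eq:cut} is at least $1$. Otherwise this term equals $V/D\ge V/(D+a(U))$, and \eqref{eq:cut} follows.
\end{proof}

We need the following result of \citet[Theorem~3.1 of the arXiv version]{asinowski}, whose proof is a polynomial-time algorithm. \emph{Suppose that finitely many points are inserted one by one on a line. For every $\chi\ge1$, they can be coloured with $\chi$ colours so that, after each insertion, any $3\chi-2$ consecutive points among those present contain all colours.}

\begin{prop}\label{prop:round}
Given a rational $x\in[0,m]^{\cC}$, one can find in polynomial time either a feasible integer vector $z$ with $w(z)\le\frac{89}4w(x)$, or an inequality \eqref{eq:cut}, with $a=\lfloor10c_x\rfloor$, that $x$ violates.
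\end{prop}

\begin{proof}
\textbf{Rounding.} Let $a(t)=\lfloor10c_x(t)\rfloor$. The low slots are those with $c_x(t)<1/10$. The linear program $\min\{w(z'):c_{z'}\ge a,\ z'\ge0\}$ has at most $2|\cC|$ distinct covering constraints. Its matrix has consecutive ones in each column, so it is totally unimodular. As $10x$ is a solution, we can find an integer optimum $z'$ with $w(z')\le10w(x)$. Its entries are at most $\max_ta(t)\le10m|\cC|$.

Next we choose blocks for the low slots. For a block that contains a low slot, its \emph{position} is its first low slot and its \emph{size} is its number of low slots. Let $\chi=16|\cC|$. Represent each such block $C$ by $\lfloor\frac{49}4\chi x_C\rfloor$ points at its position, each of price $w_C$. Points at the same position are ordered arbitrarily on the line. Insert the points by non-increasing size and colour them with $\chi$ colours as above. Let $Z$ be the set of blocks that have a point in the cheapest colour class. Then $Z$ has price at most $\frac{49}4w(x)$.

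Call $\sum x_C$ the \emph{mass} of a set of blocks, and call a set of consecutive low slots a \emph{range}; the slots that are not low are skipped. The set $Z$ has the following property.
\begin{quote}
$(**)$ If no block of $Z$ of size at least $s$ has its position in a range $R$, then the blocks of size at least $s$ with position in $R$ have mass less than $1/4$.
\end{quote}
Indeed, the points of these blocks are consecutive just after all sizes at least $s$ have been inserted, and they miss a colour. So there are fewer than $3\chi$ of them, and the mass is less than $(3\chi+|\cC|)/(\frac{49}4\chi)=1/4$.

Let $z$ be $z'$ plus one copy of each block of $Z$, so that $w(z)\le\frac{89}4w(x)$. Apply Proposition~\ref{prop:flow}. Either $z$ is feasible and we are done, or we obtain a set $J$ with $\Phi_J(c_z)<p(J)$ whose windows form an interval $I$.

\smallskip\noindent\textbf{The violated inequality.} Let $Y$ be the set of low slots of $I$ that are covered by $Z$. Since $n_J\ge1$ on $I$, we have $\Phi_J(c_z)\ge\Phi_J(a)+|Y|$. Hence $D=p(J)-\Phi_J(a)>|Y|$. We show that $x$ violates the inequality of $(a,J)$.

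For $t\in U$ we have $c_x(t)<(a(t)+1)/10\le a(t)/5$. So the first term of \eqref{eq:cut} is at most $1/5$.

For the second term, call a block \emph{inner} if all its low slots in $I$ belong to $Y$. The inner blocks contribute at most $c_x(Y)\le|Y|/10$ to $\sum_C\min\{D,\ell(C)\}x_C$. The others contribute $\sum_{s=1}^DM_s$, where $M_s$ is the mass of the blocks that are not inner and have $\ell(C)\ge s$.

Fix $s$. Split $Y$ into maximal ranges, call such a range \emph{long} if it has at least $s$ slots, and let $N_s$ be the number of long ranges. A block counted in $M_s$ is of one of three kinds.
\begin{itemize}
\item Its position precedes $I$. Then it contains the first low slot of $I$. These blocks have mass at most $1/10$.
\item Its position lies in a long range. Since it is not inner, it contains the first low slot after that range. These blocks have mass at most $N_s/10$.
\item Its position is a low slot of $I$ that lies in no long range and is followed by at least $s-1$ low slots of $I$. The slots with this property form at most $N_s+1$ ranges. No block of $Z$ of size at least $s$ has its position at such a slot, for then this slot and the next $s-1$ low slots would be in $Y$, and hence in a long range. By $(**)$, these blocks have mass at most $(N_s+1)/4$.
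\end{itemize}
Thus $M_s\le\frac7{20}(N_s+1)$. Since $\sum_sN_s=|Y|<D$, we get
\[
\sum_C\min\{D,\ell(C)\}\,x_C\le\frac{|Y|}{10}+\frac7{20}\bigl(|Y|+D\bigr)<\frac45D.
\]
The left side of \eqref{eq:cut} is therefore less than $1$.
\end{proof}

\begin{theorem}\label{thm:multi}
On $m$ identical machines, where $m$ is part of the input, with preemption, migration and any number of types of instantaneous calibrations, a feasible schedule of cost at most $45\,\OPT$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/200$, and let $W$ be the minimum price of a feasible vector in $\{0,\dots,m\}^{\cC}$. For an integer $B\ge0$, consider the polytope of all $x\in[0,m]^{\cC}$ that satisfy $w(x)\le B$ and every inequality \eqref{eq:cut} whose function $a$ has the form $\lfloor10c_{x'}\rfloor$ with $x'\in[0,m]^{\cC}$. These inequalities have polynomial encoding length. By Proposition~\ref{prop:valid}, the polytope is non-empty if $B\ge W$.

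Run the ellipsoid method \citep{gls} on this polytope. At each queried point, check the bounds and the budget, and then apply Proposition~\ref{prop:round}. We either obtain a separating inequality or stop with a feasible $z$ of price at most $\frac{89}4B$. If we never stop in this way, the method concludes in polynomial time that the polytope is empty. So the procedure succeeds for every $B\ge W$.

We have $W\le3m\,\hg(H)$ by Proposition~\ref{prop:catalogue}. Bisection therefore finds some $B\le W$ for which the procedure succeeds. Proposition~\ref{prop:flow} gives a schedule on $m$ machines, and we cover each block $C$ by calibrations of cost $w_C$. The total cost is at most $\frac{89}4\cdot2(1+\varepsilon)^2\OPT<45\,\OPT$.
\end{proof}

Propositions~\ref{prop:valid} and~\ref{prop:round} use no property of $\cC$ or of the positive prices. So the ratio $89/4$ holds for any explicit list of priced intervals that can be bought repeatedly, for example calibrations whose cost depends on their starting time.

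Theorem~\ref{thm:multi} also has a consequence for the activation length $\lambda$ of \citet{angel}, during which a machine being calibrated cannot work. Suppose that $\lambda\le\min_kT_k$ and that activations may begin before $e_0$. Ignoring activations does not increase the optimum. Take our schedule, make the calibrations on each machine disjoint, and hand them alternately to two machines. Each activation now fits just before its calibration. This gives a schedule on $2m$ machines whose cost is at most $45$ times the optimum with activations on $m$ machines.

\section{Conclusion}

We studied preemptive jobs of arbitrary length with many types of instantaneous calibrations. On one machine, the problem has a PTAS, and it has no FPTAS unless $\mathrm P=\mathrm{NP}$. On any number of identical machines, with migration, it has a constant-factor approximation. We have not tried to optimize the constant $45$, and we do not know whether a PTAS exists in that setting. On one machine, the degree of our running time grows quickly with $1/\varepsilon$, and it would be interesting to make it independent of $\varepsilon$.

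\begin{thebibliography}{99}

\bibitem[Angel et~al.(2021)]{angel}
E.~Angel, E.~Bampis, V.~Chau, V.~Zissimopoulos. Calibrations scheduling with arbitrary lengths and activation length. \emph{Journal of Scheduling} 24(5):459--467, 2021. arXiv:1507.02808.

\bibitem[Antoniadis et~al.(2020)]{agkk}
A.~Antoniadis, N.~Garg, G.~Kumar, N.~Kumar. Parallel machine scheduling to minimize energy consumption. \emph{SODA}, 2020. arXiv:1909.13345.

\bibitem[Antoniadis et~al.(2021)]{akk}
A.~Antoniadis, G.~Kumar, N.~Kumar. Skeletons and minimum energy scheduling. \emph{ISAAC}, 2021.

\bibitem[Asinowski et~al.(2013)]{asinowski}
A.~Asinowski, J.~Cardinal, N.~Cohen, S.~Collette, T.~Hackl, M.~Hoffmann, K.~Knauer, S.~Langerman, M.~Laso\'n, P.~Micek, G.~Rote, T.~Ueckerdt. Coloring hypergraphs induced by dynamic point sets and bottomless rectangles. \emph{WADS}, 2013. arXiv:1302.2426.

\bibitem[Baker(1994)]{baker}
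B.~S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM} 41(1):153--180, 1994.

\bibitem[Baptiste et~al.(2012)]{bcd}
P.~Baptiste, M.~Chrobak, C.~D\"urr. Polynomial-time algorithms for minimum energy scheduling. \emph{ACM Transactions on Algorithms} 8(3), 2012.

\bibitem[Bender et~al.(2013)]{bender}
M.~A. Bender, D.~P. Bunde, V.~J. Leung, S.~McCauley, C.~A. Phillips. Efficient scheduling to minimize calibrations. \emph{SPAA}, 280--287, 2013.

\bibitem[Bidlingmaier(2026)]{bidlingmaier}
G.~A. Bidlingmaier. Minimum-energy scheduling with wake-up costs: online equivalence and offline complexity. arXiv:2612.08972, 2026.

\bibitem[Carr et~al.(2000)]{carr}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.

\bibitem[Chen et~al.(2019)]{chen19}
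L.~Chen, M.~Li, G.~Lin, K.~Wang. Approximation of scheduling with calibrations on multiple machines (brief announcement). \emph{SPAA}, 2019.

\bibitem[Chen et~al.(2020)]{chen20}
H.~Chen, V.~Chau, L.~Chen, G.~Zhang. Scheduling many types of calibrations. \emph{AAIM}, 2020.

\bibitem[Chen et~al.(2024)]{chen24}
L.~Chen, Y.~Gao, M.~Li, G.~Lin, K.~Wang. Revisit the scheduling problem with calibrations. \emph{ISAAC}, LIPIcs 322, article 20, 2024.

\bibitem[Fineman and Sheridan(2015)]{fineman}
J.~T. Fineman, B.~Sheridan. Scheduling non-unit jobs to minimize calibrations. \emph{SPAA}, 2015.

\bibitem[Garey and Johnson(1979)]{gj}
M.~R. Garey, D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hochbaum and Maass(1985)]{hm}
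D.~S. Hochbaum, W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32(1):130--136, 1985.

\bibitem[Horn(1974)]{horn}
W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly} 21(1):177--185, 1974.

\bibitem[Kellerer et~al.(2004)]{kpp}
H.~Kellerer, U.~Pferschy, D.~Pisinger. \emph{Knapsack Problems}. Springer, 2004.

\bibitem[Li(2017)]{li}
S.~Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. \emph{SODA}, 2017. arXiv:1610.02056.

\bibitem[McNaughton(1959)]{mcnaughton}
R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6(1):1--12, 1959.

\end{thebibliography}

\end{document}
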